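# Asymptotic Linearity from Collaborative Unbiasedness Alone: Means under a Bounded Censoring Hazard, with Nearly $n$ Strata

Claude

*Autonomous unpublished manuscript*

## Abstract

A collaborative estimator adjusts for censoring only through a summary of the covariates. The asymptotic linearity theorem of van der Laan and Gruber (2009) assumes that the resulting estimating function is nearly unbiased. It also assumes a linear expansion for the fitted censoring mechanism and negligible second order terms. We construct an estimator for which near unbiasedness is the only condition left.

We consider the mean of a bounded outcome under right censoring at random, in continuous time, with a bounded hazard. Bounded initial estimators and time-varying strata are fixed or obtained from an independent sample. Suppose that every stratum in use has at-risk probability at least $1/m$, where $m\le n/(5\log^2n)$. Then the estimation error is the sum of an explicit bias, an average of a bounded influence curve, and a remainder with mean square $O(m\log n/n^2)$. No smoothness or convergence is assumed, and both initial estimators may be wrong at all times. The remainder is minimax optimal up to the logarithm. Under additional Lipschitz and design conditions, we also treat continuous summaries of dimension at most three, including summaries learned at rate $o(n^{-1/4})$.

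## 1 Introduction

In a longitudinal study, neither the outcome regression nor the censoring mechanism is likely to be estimated well as a function of the entire history. One would like inference to rest on less than correct estimation of either.

Van der Laan and Gruber (2009) showed that less can suffice. Their collaborative double robustness says that the censoring mechanism need only account for what the outcome estimator has missed. Their Theorem 4 turns this into asymptotic linearity. Its central assumption, their display (3), is

$$P_0D^*(Q_n,G,\psi_0)=o_P(n^{-1/2}).\tag{CU}$$

Here $D^*$ is the augmented inverse probability weighted estimating function, $Q_n$ is the outcome estimator, and $G$ is the reduced censoring mechanism being estimated. We call this *collaborative unbiasedness*.

The theorem also assumes convergence of both nuisance estimators, a Donsker condition, a linear expansion for the effect of estimating $G$, and negligible second order terms. Sample splitting is the usual way to weaken the first two. The last two are harder. If $G$ has $m$ free values at each time, a product of two estimation errors is typically of order $m/n$, so the usual argument stops at $m=o(\sqrt n)$.

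We construct an estimator for which the linear expansion and the second order bound are proved, for $m$ up to order $n/\log^2n$. The weights are written as a rapidly convergent series, and each factor of each term is estimated from a separate block of observations. Averaging over the assignments of observations to blocks then makes the estimator asymptotically linear.

### Earlier work

Van der Laan (2014) and Benkeser et al. (2017) use additional targeting to obtain inference with an inconsistent nuisance estimator. The former also treats the collaborative case, and Díaz (2019) treats survival outcomes with baseline covariates. Ju et al. (2018) and de Aguas (2026) prove asymptotic linearity of collaborative estimators under high-level conditions on an oracle candidate. Benkeser et al. (2020) obtain super efficiency with a consistent outcome estimator.

The strongest results we know for general learners are those of Bonvini et al. (2024) and L. van der Laan et al. (2024). They require one nuisance estimator with rate $o(n^{-1/4})$, together with a smoothness or partial orthogonality condition, and they concern a single time point.

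For several time points, Luedtke et al. (2017) study sequential double robustness, and Schnitzer et al. (2020) study collaborative selection. Zhang et al. (2021) give inference when one sparse parametric model is correct at each of finitely many visits.

Removing estimation bias with U-statistics is the idea behind higher order influence functions (Robins et al., 2008; Liu et al., 2017). Newey and Robins (2018) use separate samples for separate nuisance estimators. Estimating a series by products of independent factors is a standard Monte Carlo device (e.g., Beskos et al., 2006). Linearization by subsample averaging is used by Wager and Athey (2018), among others. One of our two adjustments is related to redistribution to the right within marker groups (Malani, 1995) and to sequential balancing (Kallus and Santacatterina, 2021).

### 1.1 Gains relative to the existing theory

Theorem 2 holds without any accuracy of either nuisance estimator. It shows that, for our estimator, (CU) is necessary and sufficient for the asymptotic linear expansion with a stratified censoring mechanism. At a single time point ordinary post-stratification would do. The difficulty is that subjects may move between strata arbitrarily often, so that estimation errors compound along their paths.

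Theorem 3 shows that the remainder is optimal up to a logarithm. Theorem 4 extends inference from a single $o(n^{-1/4})$ rate, under partial orthogonality, to time-dependent covariates in continuous time. It allows both nuisance estimators to be inconsistent.

The theorem of van der Laan and Gruber is a template for general models and estimators. Ours concerns a particular estimator for right-censored data, which is not a substitution estimator.

### 1.2 Plan of the article

Section 2 defines the estimator, and Section 3 computes its bias. Section 4 proves asymptotic linearity and treats inference, efficiency and optimality. Section 5 considers continuous and learned summaries, and Section 6 is a discussion.

### 1.3 A running example

Observe $(W_1,A_1,\dots,W_K,A_K,Y)$, with covariates $W_j$, sequentially randomized treatments $A_j$, and $Y\in[0,1]$. The target is the mean outcome under a given treatment rule. A subject is regarded as censored at the first departure from the rule. For $K=1$ and the rule "treat", the target is $E\{E(Y\mid A=1,W)\}$.

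## 2 A collaborative estimator for right-censored data

### 2.1 The censored data model

The full data $X$ generate a filtration $(\mathcal X_t)_{0\le t\le1}$ satisfying the usual conditions. Follow-up is complete at a stopping time $T\le1$, and $Y\in[0,1]$ is $\mathcal X_T$-measurable. The target is $\psi_0=EY$. The censoring time satisfies

$$P(C>t\mid X)=G_0(t)=\exp\Big\{-\int_0^{t\wedge T}\lambda_0(u)\,du\Big\},$$

where $\lambda_0$ is predictable and $0\le\lambda_0\le\Lambda$. We put $C=\infty$ for uncensored subjects. The observation $O\sim P_0$ consists of $C$ and the history up to $C\wedge T$. We have $n\ge3$ independent copies, with empirical distribution $P_n$.

Define

$$R(t)=1\{t\le C\wedge T\},\qquad N(t)=1\{C\le t\},\qquad dM=dN-R\lambda_0\,dt,$$

and let $Q_0(t)=E(Y\mid\mathcal X_t)$, taken right-continuous. In this model $M$ and $Q_0(\cdot\wedge C)$ are martingales in the observed filtration. Almost surely $Q_0$ does not jump at $C$.

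Processes are jointly measurable functions $f(t,o)$, and time integrals run over $(0,1]$ unless indicated. Write $\|f\|_t^2=P_0f(t)^2$ and $\|f\|^2=\int\|f\|_t^2dt$. The letter $c$ denotes constants depending only on $\Lambda$.

### 2.2 Initial estimators and strata

The procedure takes four predictable processes as inputs:

- an estimator $Q\in[0,1]$ of $Q_0(t-)$;
- an estimator $\lambda\in[0,\Lambda]$ of $\lambda_0$;
- two summaries $U,V$ with values in $\{0,1,2,\dots\}$.

They may be produced by any algorithm from an independent training sample, on which we condition throughout. The errors of the initial estimators are

$$e=R\{Q_0(t-)-Q\},\qquad \delta=R(\lambda_0-\lambda).$$

Let $Z=Y$ for an uncensored subject and $Z=Q(C)$ otherwise, and put $F=R(Z-Q)$. For a weight process $w$ with $w(0)=1$, define

$$D(w)=Z+\int F\,dw.$$

If $w(t)=1/G(t\wedge C)$ for a censoring mechanism $G$, then $D(w)-\psi$ is the usual estimating function $D^*(Q,G,\psi)$.

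Let $I_V(t;o,o')$ indicate that $o$ and $o'$ are both at risk at $t$ and have the same nonzero value of $V(t)$. The value 0 thus means no adjustment, and we say that $V$ is *omitted* if $V\equiv0$. The stratum probability and stratum mean are

$$p_V(t,o)=P_0I_V(t;o,\cdot),\qquad E_Vf(t,o)=\frac{P_0\{I_V(t;o,\cdot)f(t,\cdot)\}}{p_V(t,o)},$$

with $0/0=0$.

Given a block of $k$ observations, let $\hat\Pi_Vf(t,o)$ be the average of $f(t,O_i)$ over the members with $I_V(t;o,O_i)=1$, or zero if there are none. We average increments such as $dN$ in the same way. For every $(t,o)$,

$$E\,\hat\Pi_Vf=\Pi_Vf:=\kappa_VE_Vf,\qquad \kappa_V=1-(1-p_V)^k.\tag{1}$$

At each time, $\Pi_V$ is self-adjoint on $L^2(P_0)$, satisfies $0\le\Pi_V\le I$, and is a contraction in the supremum norm. The process $\Pi_Vf$ is predictable even if $f$ is not. The same notation applies to $U$.

### 2.3 A template for the estimator

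Choose integers $k\ge1$ and $J\ge\log n$ with $(2J+1)k\le n$.

**Form blocks.** Order the observations and take $2J+1$ consecutive blocks of size $k$. The first is the evaluation block. Each round $l=1,\dots,J$ receives two further blocks, which define $\hat\Pi_{U,l}$ and $\hat\Pi_{V,l}$ respectively.

**Update the censoring hazard.** In round $l$, put

$$d\hat\Lambda_l=R\lambda\,dt+\hat\Pi_{U,l}(dN-R\lambda\,dt).$$

**Construct the next term of the weights.** Start with $\xi_0\equiv1$. For $l\ge1$, let $\xi_l(0)=0$ and

$$d\xi_l=\xi_{l-1}(t-)\,d\hat\Lambda_l+\hat\Pi_{V,l}\big\{\xi_{l-1}(t-)(dN-d\hat\Lambda_l)\big\}.\tag{2}$$

We abbreviate this as $\xi_l=\hat{\mathcal A}_l\xi_{l-1}$. The first term builds an inverse probability weight. The second returns to each $V$-stratum the weight that the first fails to replace.

**Evaluate.** Let $h$ be the average of $D(\xi_0+\dots+\xi_J)$ over the evaluation block.

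**Average over orderings.** The estimator $\psi_n$ is the average of $h$ over all orderings. Section 4.1 shows that random orderings can be used instead.

### 2.4 The running example revisited

Let $\pi_j$ be the conditional probability of leaving the rule at visit $j$. Suppose that $\pi_j/(1-\pi_j)\le a_j$ for known positive constants with sum $\Lambda$. Give visit $j$ a time interval of length $a_j/\Lambda$, reveal $W_j$ at its left end, and reveal $Y$ at time 1.

A subject who first leaves the rule at visit $j$ is assigned a censoring time drawn uniformly from that interval. At relative position $u$ in the interval, the hazard is $(\Lambda/a_j)\pi_j/(1-u\pi_j)\le\Lambda$. The example therefore falls under Section 2.1, and the number of visits enters our bounds only through $\Lambda$.

## 3 Collaborative double robustness of the weights

### 3.1 The formal result

The errors that remain after adjustment, and the updated hazard, are

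$$r=e-\Pi_Ve,\qquad s=\delta-\Pi_U\delta,\qquad \lambda^\dagger=R\lambda+\Pi_U\delta=R\lambda_0-s.$$

The population version of (2) is given by

$$\mathcal B\xi=\lambda^\dagger\xi+\Pi_V(s\xi),\qquad \mathcal A\xi(t)=\int_0^t\mathcal B\xi\,du.$$

The operator $\mathcal B$ has norm at most $4\Lambda$, both in $L^2(P_0)$ and in the supremum norm. Hence $\omega_l=\mathcal A^l1$ has supremum and total variation at most $(4\Lambda)^l/l!$. The sum $\omega=\sum_{l\ge0}\omega_l$ is bounded by $c$ and solves $\dot\omega=\mathcal B\omega$, $\omega(0)=1$.

A bar denotes the *ideal* version of a quantity, in which $E_U,E_V$ replace $\Pi_U,\Pi_V$. Ideal quantities do not depend on $k$.

**Theorem 1 (Collaborative double robustness).** *In the setting of Sections 2.1 and 2.2,*

$$P_0D(\omega)=\psi_0-b,\qquad b=P_0\int\omega\,r\,s\,dt,$$

*and $|b|\le c\int\|e\|_t\|\delta\|_t\,dt$. The same statements hold for $\bar\omega$ and $\bar b$. In particular, $\bar b=0$ if, at almost every time, either $e=E_Ve$ or $\delta=E_U\delta$.*

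**Proof.** Let $\zeta$ have a constant initial value and a bounded predictable derivative that vanishes off the risk set. We have $Z=Q_0(C\wedge T)-\int e\,dN$ almost surely. Integration by parts in $\zeta Q_0$ therefore gives

$$\zeta(0)Z+\int F\,d\zeta=\zeta(0)Q_0(0)+\int R\zeta\,dQ_0-\int e\zeta\,dM+\int e(\dot\zeta-\lambda_0\zeta)\,dt.\tag{3}$$

The two martingale integrals have mean zero. Also,

$$\mathcal B\zeta-R\lambda_0\zeta=-(I-\Pi_V)(s\zeta).\tag{4}$$

Taking $\zeta=\omega$ and using self-adjointness gives the identity. The bound follows because $I-\Pi_V$ and $I-\Pi_U$ are $L^2$ contractions. The proof for the ideal quantities is identical. □

### 3.2 Two illustrations

**A reduced censoring mechanism.** Omit $V$ and take $\lambda=0$. Then $\bar\omega$ is the inverse probability weight for the mechanism $G$ whose hazard is $E_U\lambda_0$. Thus $-\bar b=P_0D^*(Q,G,\psi_0)$, and the condition $\bar b=o(n^{-1/2})$ is exactly (CU).

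**The role of the second summary.** Adjusting the hazard for the current outcome error does not by itself ensure (CU). Take two visits with independent Bernoulli$(1/2)$ covariates $W_1,W_2$. Let $Y\equiv1$ and $Q=1-W_j$ at visit $j$, so that $e=W_j$. At both visits, let the probability of following the rule be $1-W_1/2$, and stratify by $U=1+W_j$.

The reduced probability at the second visit is $5/6$. With $V$ omitted and $\lambda=0$,

$$-\bar b=\Big(\frac{3/4}{5/6}-1\Big)EW_2=-\frac1{20}.$$

With $V=U$, Theorem 1 gives $\bar b=0$. The strata need not record the past.

## 4 Asymptotic linearity of the collaborative estimator

The influence curve involves a backward counterpart of $\omega$. Define

$$\gamma_0=F,\qquad \gamma_{l+1}(t)=\int_t^1(\lambda^\dagger\gamma_l+s\,\Pi_V\gamma_l)\,du,\qquad \gamma=\sum_{l\ge0}\gamma_l.$$

Then $|\gamma_l|\le(4\Lambda)^l/l!$. If $\zeta(0)=0$ and $\zeta$ has bounded total variation, self-adjointness and Fubini's theorem give

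$$P_0\int\gamma_l\,d(\mathcal A\zeta)=P_0\int\gamma_{l+1}\,d\zeta.\tag{5}$$

Let $\Pi_V'=\kappa_V'E_V$, where $\kappa_V'$ is the conditional probability that a Binomial$(k,p_V)$ variable is at least 2, given that it is at least 1. Put $\kappa_V'=0$ if $p_V=0$, and define $\Pi_U'$ likewise. Introduce the bilinear expression

$$\begin{aligned}\Phi(a,\xi)={}&\int(\Pi_Va)\big\{\xi\,(dN-\lambda^\dagger dt)-\Pi_V'(s\xi)\,dt\big\}\\&+\int\Pi_U\{\xi(a-\Pi_Va)\}\,\big\{dN-R\lambda\,dt-\Pi_U'\delta\,dt\big\},\end{aligned}$$

and put

$$\varphi=D(\omega)+\Phi(\gamma,\omega),\qquad IC=\varphi-P_0\varphi.$$

We have $|IC|\le c$. The term $\Phi(\gamma,\omega)$ is the contribution from estimating the weights. In the ideal version $\overline{IC}$, the operators $\Pi_U',\Pi_V'$ are also replaced by $E_U,E_V$.

**Theorem 2.** *Assume the following.*

**Censored data model:** *The model of Section 2.1 holds, with hazard at most $\Lambda$.*

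**Independent inputs:** *$Q,\lambda,U,V$ are as in Section 2.2 and do not depend on the $n$ observations.*

**Block sizes:** *$J\ge\log n$ and $(2J+1)k\le n$.*

*(a) We have*

$$E\big(\psi_n-\psi_0+b-P_nIC\big)^2\le\frac{ck}{n^2}\le\frac{c}{n\log n}.$$

*Hence, for fixed $\Lambda$ and along any sequence of laws and inputs, $\psi_n-\psi_0=P_nIC+o_P(n^{-1/2})$ if and only if $b=o(n^{-1/2})$.*

*(b) Suppose also that all nonzero values of $p_U$ and $p_V$ are at least $1/m$, where $m\ge1$. Take $k=2\lceil m\log n\rceil$ and $J=\lceil\log n\rceil$. For large $n$, the block size condition holds whenever $m\le n/(5\log^2n)$. We have*

$$E\big(\psi_n-\psi_0+\bar b-P_n\overline{IC}\big)^2\le\frac{c\,m\log n}{n^2}.$$

*In particular, if $V$ is omitted and $\lambda=0$, then $\psi_n-\psi_0=P_n\overline{IC}+o_P(n^{-1/2})$ if and only if (CU) holds.*

**Proof.** We use one inequality repeatedly. Suppose that $d\mu=a_0dt+\sum_ia_i\,dN_i$, where the $N_i$ belong to independent subjects and the coefficients are predictable in their joint filtration. Call $\eta=|a_0|+\sum_i|a_i|$ the *size* of $d\mu$. Then

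$$E\{|\mu|((0,t])\}^2\le c\,E\int_0^t\eta^2du.\tag{6}$$

Indeed, the compensator of the total variation is at most $c\int\eta\,du$. The $N_i$ have no common jumps, so the martingale part has variance at most $\Lambda E\int\sum_ia_i^2\,du$.

Write $h=\sum_{l=0}^Jh_l$. Here $h_0$ is the evaluation block average of $Z$, and $h_l$ is that of $\int F\,d\xi_l$ for $l\ge1$. For fixed $k$ and $l$, all total variations below are bounded, which justifies interchanging integrals.

**I: Means and total variations.** Fix $o$. Compensating $dN$ and using (1) shows that the random measure $d\hat\Lambda_l(\cdot,o)$ has mean $\lambda^\dagger dt$. The two blocks of round $l$ are independent of each other and of $\xi_{l-1}$. The same argument therefore shows that, given the earlier rounds, $d\xi_l(\cdot,o)$ has mean $\mathcal B\xi_{l-1}dt$. By induction its unconditional mean is $d\omega_l(\cdot,o)$, and so

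$$Eh=P_0D(\omega_0+\dots+\omega_J).\tag{7}$$

For $l\ge1$, let $v_l(t)$ be the supremum over $o$ of the expected squared total variation of $\xi_l(\cdot,o)$ on $(0,t]$. Put $v_0=1$. Given the earlier rounds, the size of $d\xi_l(\cdot,o)$ is at most

$$c\big\{|\xi_{l-1}(t-)|+\hat\Pi_{V,l}|\xi_{l-1}(t-)|\big\}.$$

By Jensen's inequality and independence of the rounds, its second moment is at most $c\,v_{l-1}(t)$. Thus (6) gives $v_l(t)\le c\int_0^tv_{l-1}\,du$, and hence

$$v_l(1)\le c^l/l!.\tag{8}$$

**II: Variances.** We first study one round. Let $a$ be a fixed bounded process, not necessarily adapted. Let $\xi$ be a fixed bounded predictable process, used in place of $\xi_{l-1}(t-)$ in (2). For $S=P_0\int a\,d(\hat{\mathcal A}\xi)$ we claim that

$$\operatorname{Var}S\le\frac ck\|a\|_\infty^2\|\xi\|^2.\tag{9}$$

We use the Efron–Stein inequality in the form $\operatorname{Var}S\le\sum_iE(S-S^{-i})^2$. It holds for a function of independent observations whenever $S^{-i}$ does not depend on observation $i$ (Boucheron et al., 2013, Theorem 3.1).

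Delete subject 1 from the $V$-block. Let $n_1(t)$ count the other members of the block in that subject's stratum, and let $\hat\Pi_V^-$ be the average after deletion. With $d\mu=\xi(dN-d\hat\Lambda)$,

$$S-S^{-1}=\int\frac{p_V\,E_Va}{1+n_1}\big\{d\mu-\hat\Pi_V^-(d\mu)\big\},\tag{10}$$

where the right side is evaluated at $O_1$. The size of the integrated measure is at most

$$c\|a\|_\infty\frac{p_V}{1+n_1}\big(|\xi|+\hat\Pi_V^-|\xi|\big).$$

Given $O_1$, the count $n_1(t)$ is Binomial$(k-1,p_V)$, so

$$E\Big\{\frac{p_V^2}{(1+n_1)^2}\,\Big|\,O_1\Big\}\le E\Big\{\frac{2p_V^2}{(1+n_1)(2+n_1)}\,\Big|\,O_1\Big\}\le\frac2{k^2}.$$

Given also $n_1(t)$, the second moment of $\hat\Pi_V^-|\xi|$ is at most $E_V\xi^2$. By (6), $E(S-S^{-1})^2\le ck^{-2}\|a\|_\infty^2\|\xi\|^2$. Applying Efron–Stein conditionally on the $U$-block bounds the expected conditional variance by the right side of (9).

By (1) and self-adjointness, the conditional mean of $S$ given the $U$-block is a constant plus

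$$P_0\int a'\,\hat\Pi_U(dN-R\lambda\,dt),\qquad a'=\xi(a-\Pi_Va).\tag{11}$$

Formula (10) applies to this statistic with $U$, $a'$ and $d\mu=dN-R\lambda\,dt$. The size is now at most $c\,p_U|E_Ua'|/(1+n_1)$. The variance of (11) is therefore at most $c\|a'\|^2/k$, which proves (9).

Now let $l\ge1$. By step I and (5),

$$E(h_l\mid\text{rounds }1,\dots,j)=P_0\int\gamma_{l-j}\,d(\hat{\mathcal A}_j\xi_{j-1}),\qquad1\le j\le l.\tag{12}$$

Reveal the rounds in order and the evaluation block last. Adding the variances of the martingale increments, and using (8) and (9), gives

$$\operatorname{Var}h_l\le\frac{v_l(1)}k+\frac ck\sum_{j=1}^l\|\gamma_{l-j}\|_\infty^2\,v_{j-1}(1)\le\frac{c^{\,l+1}}{k\,l!}.\tag{13}$$

The last step uses $\sum_j1/\{(l-j)!(j-1)!\}\le4^l/l!$. The final bound in (13) also holds for $l=0$.

**III: The nonlinear remainder.** The average of $h_l$ over orderings is a U-statistic $\mathcal U_l$ of order $d_l=(2l+1)k$. Its linear projection is $Eh_l+P_nIC_l$, where

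$$IC_l(o)=\sum_{i=1}^{d_l}\{E(h_l\mid O_i=o)-Eh_l\}.$$

In the Hoeffding decomposition, the variance of the component of order $j$ in $\mathcal U_l$ is $\binom{d_l}j/\binom nj$ times that of the corresponding component of the symmetrized kernel (van der Vaart, 1998, Chapters 11–12). For $j\ge2$ this ratio is at most $(d_l/n)^2$. Symmetrization does not increase variance, so (13) yields

$$\sum_{l=0}^J\big\{E(\mathcal U_l-Eh_l-P_nIC_l)^2\big\}^{1/2}\le\sum_{l\ge0}\frac{(2l+1)k}n\sqrt{\frac{c^{\,l+1}}{k\,l!}}\le\frac{c\sqrt k}n.\tag{14}$$

**IV: The linear term.** We compute $IC_l$ up to an additive constant. The evaluation block contributes $Z$ if $l=0$, and $\int F\,d\omega_l$ otherwise.

For a subject in round $j\le l$, use (12). By linearity and independence, we may replace $\xi_{j-1}$ by its mean $\omega_{j-1}$. If the subject is in the $V$-block, we may also replace $d\hat\Lambda_j$ by $\lambda^\dagger dt$.

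Now take the conditional mean of (10) given $O_1=o$, compensating the jumps of the other subjects, and multiply by $k$. The binomial identities

$$kp_V\,E\Big(\frac1{1+n_1}\,\Big|\,O_1\Big)=\kappa_V,\qquad kp_V\,E\Big(\frac{1\{n_1>0\}}{1+n_1}\,\Big|\,O_1\Big)=\kappa_V\kappa_V'$$

show that the $V$-block contributes the first integral in $\Phi(\gamma_{l-j},\omega_{j-1})$. The same calculation for (11) shows that the $U$-block contributes the second. Thus, for $l\ge1$, $IC_l$ is the centered version of

$$\int F\,d\omega_l+\sum_{j=1}^l\Phi(\gamma_{l-j},\omega_{j-1}).$$

This expression is bounded by $c^l/l!$. Summing it over all $l\ge1$ and adding $Z$ gives $\varphi$.

Finally, $\sum_{l>J}c^l/l!\le c\exp(-J)\le c/n$. Hence $\sum_{l\le J}IC_l$ is uniformly within $c/n$ of $IC$. By (7) and Theorem 1, $Eh$ is within $c/n$ of $\psi_0-b$. Together with (14), this proves (a).

For (b), a block can contain fewer than two members of a stratum only if one of its halves contains none. For a stratum of positive probability, this has probability at most $2\exp\{-k/(2m)\}\le2/n$. Each of $\Pi_U,\Pi_V,\Pi_U',\Pi_V'$ is therefore within $2/n$ of its ideal version in the supremum operator norm. Comparing the series for $\omega$ and $\gamma$ term by term gives $|b-\bar b|+\|IC-\overline{IC}\|_\infty\le c/n$. Now apply (a) and Section 3.2. □

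### 4.1 Statistical inference

Write $\sigma_n^2=P_0IC^2$, and assume that it is bounded away from zero. Split the sample into $L\to\infty$ groups of size $n'=\lfloor n/L\rfloor$, and suppose that $n'\ge(2J+1)k$. Compute the estimator in each group, with the same inputs, $k$ and $J$. Let $\hat\sigma_n^2$ be $n'$ times the sample variance of these estimates.

By Theorem 2, the remainders in the groups have mean square $o(1/n')$. The linear terms, multiplied by $\sqrt{n'}$, are independent, with variance $\sigma_n^2$ and bounded fourth moments. Hence $\hat\sigma_n^2-\sigma_n^2\to0$ in probability. Since $IC$ is bounded, the central limit theorem gives

$$\sqrt n\,(\psi_n-\psi_0+b)/\hat\sigma_n\rightsquigarrow N(0,1).$$

The two-sided Wald interval therefore has nominal limiting coverage if and only if $\sqrt n\,b\to0$. The summaries selected on the training sample need not converge.

By (13), $\operatorname{Var}h\le c/k$. Using $B$ independent random orderings in place of all orderings adds an error with mean square at most $c/(kB)$. This is negligible when $kB/n\to\infty$.

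### 4.2 Efficiency

The efficient influence curve in the nonparametric model is

$$D_0^*=Q_0(0)-\psi_0+\int R\,G_0^{-1}dQ_0$$

(van der Laan and Robins, 2003). It is attained when the errors left after adjustment vanish.

**Proposition 1.** *In the setting of Theorem 2, $\{P_0(IC-D_0^*)^2\}^{1/2}\le c(\|r\|+\|s\|)$.*

**Proof.** For a bounded predictable $f=Rf$, let $\dot\zeta=f+\mathcal B\zeta$ with $\zeta(0)=0$. Then $\|\zeta\|\le c\|f\|$. Expanding $\zeta$ in powers of $\mathcal A$ and using (5), and then (3) and (4), gives

$$P_0\int\gamma f\,dt=P_0\int F\,d\zeta=P_0\int(ef-\zeta rs)\,dt.$$

Take $f=\Pi_Vf'$ and $f=\omega\Pi_Uf'$, with $f'$ an arbitrary bounded process. Duality gives

$$\|\Pi_V(\gamma-e)\|+\|\Pi_U\{\omega(\gamma-e)\}\|\le c\|r\|.$$

Consequently, both $\Pi_V\gamma-e$ and $\Pi_U\{\omega(\gamma-\Pi_V\gamma)\}$ have norm at most $c\|r\|$. By (6), $\Phi(\gamma,\omega)$ is within $c(\|r\|+\|s\|)$ of $\int e\omega\,dM$ in $L^2(P_0)$. By (3) and (4), $\varphi$ is then within the same bound of $Q_0(0)+\int R\omega\,dQ_0$.

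Finally, (4) and Gronwall's inequality show that the derivative of $\omega(t)-1/G_0(t\wedge C)$ has norm at most $c\|s\|$. Integration by parts, using $0\le Q_0\le1$, completes the proof. □

If this bound tends to zero and $b=o(n^{-1/2})$ for each of a fixed number of folds, cross-fitting gives an efficient estimator based on the whole sample.

### 4.3 Optimality of the remainder

Consider the running example with one visit. Let $\mathcal M_m$ contain the laws with $W$ uniform on $m$ points, $Y$ binary, and $P(A=1\mid W)\in[3/8,5/8]$. With $U=V=W$, we have $\bar b=0$, and all stratum probabilities are at least $3/(8m)$. Within its range, Theorem 2(b) gives a mean squared remainder of order $m\log n/n^2$.

The lower bound uses the familiar mixture method for nonlinear functionals (see, e.g., Robins et al., 2009).

**Theorem 3.** *Let $m$ be even. For every estimator $T_n$ and every family of functions $f_P\in L^2(P)$ with $Pf_P=0$,*

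$$\sup_{P\in\mathcal M_m}E_P\{T_n-\psi(P)-P_nf_P\}^2\ge\frac1{400}\min\Big(\frac1{16},\frac m{n^2}\Big).$$

**Proof.** Denote the supremum by $\rho^2$, and put $\tau^2=\min(1/4,\sqrt m/n)$. Under $P^0$, give the events $\{A=1,Y=1\}$, $\{A=1,Y=0\}$ and $\{A=0\}$ probabilities $1/4,1/4,1/2$, independently of $W$. Let $\phi$ equal $1,0,-1/2$ on these events.

Define $dP^\sigma=(1+\tau\sigma_W\phi)\,dP^0$, where the signs satisfy $\sigma_{2j}=-\sigma_{2j-1}$. All these laws belong to $\mathcal M_m$, and

$$\psi(P^0)-\psi(P^\sigma)=\frac{\tau^2}{2(4-\tau^2)}\ge\frac{\tau^2}8.$$

Let $\mathcal L$ be the likelihood ratio of the uniform mixture of the $n$-fold products. With independent random signs $\varepsilon_j$,

$$E_{P^0}\mathcal L^2=E\Big(1+\frac{3\tau^2}{4m}\sum_{j\le m/2}\varepsilon_j\Big)^n\le\exp\Big(\frac{9n^2\tau^4}{64m}\Big)<1.16.$$

Each single observation has law $P^0$ under the mixture. Thus $\mathcal L-1$ is orthogonal to $\psi(P^0)+P_nf_{P^0}$, and Cauchy–Schwarz gives $|E_{P^0}(\mathcal L-1)T_n|\le0.4\rho$. The bias of $T_n$ is at most $\rho$ in absolute value under every law in the model. Therefore $\tau^2/8\le2.4\rho$, so $\rho\ge\tau^2/20$. □

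Taking $f_P=0$ also shows that uniform mean squared error $O(1/n)$ is impossible when $m/n\to\infty$.

## 5 Continuous and learned summaries

In this section, each summary that is not omitted records the grid cube containing a predictable index $\theta_U(t)$ or $\theta_V(t)$. Each index lies in $[0,1]^q$ for some $q\le3$ and may be learned on the training sample. We use cubes of side $\Delta=1/\lceil n^{3/10}\rceil$, with $k=\lceil n^{19/20}\rceil$, $J=\lceil\log n\rceil$ and $n$ large. Fix $H\ge1$, on which constants may now depend.

**Design condition.** For an index of dimension $q=2$ or $3$, each cube has, at every time, at-risk probability either zero or at least $\Delta^q/H$. Nothing is required when $q=1$.

Under this condition, for each such summary and every $t$,

$$P_0\{R(1-\kappa)\}\le\sum_{\text{cubes}}p\exp(-kp)\le c\,n^{-3/5}.\tag{15}$$

For $q=1$ the sum is at most $1/(k\Delta)$, and otherwise it is at most $\exp(-k\Delta^q/H)$. When $q\ge2$, the grid has many more than $\sqrt n$ cubes.

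Call $f(t)$ *$\epsilon$-explained by $\theta$* if $\|f-R\chi(\theta)\|_t\le\epsilon$ for some $H$-Lipschitz function $\chi$. Write $E_R(\cdot\mid\cdot)=R\,E(\cdot\mid R=1,\cdot)$, with all processes evaluated at the same time.

**Theorem 4.** *Assume the conditions of Theorem 2(a), the choices above, and the design condition.*

**(a) A continuous reduced mechanism.** *Omit $V$ and take $\lambda=0$. Let $G$ have hazard $\lambda^\circ=E_R(\lambda_0\mid\theta_U)$, and put*

$$\omega^\circ(t)=\exp\int_0^t\lambda^\circ du,\qquad \Gamma(t)=F(t)\omega^\circ(t)+\int_t^1F\,d\omega^\circ.$$

*Suppose that, at each time, $\lambda^\circ$ and $E_R(\Gamma\mid\theta_U)$ are $H$-Lipschitz functions of $\theta_U$ on the risk set. Then $\psi_n-\psi_0=P_nIC+o_P(n^{-1/2})$ if and only if (CU) holds for $G$.*

**(b) Learned indices.** *Let $\epsilon_n=o(n^{-1/4})$. Suppose that at almost every time at least one of the following holds, for a summary that is not omitted:*

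- *both $e$ and $E_R(\omega s\mid\theta_V,e)$ are $\epsilon_n$-explained by $\theta_V$;*
- *both $\delta$ and $E_R(\omega r\mid\theta_U,\delta)$ are $\epsilon_n$-explained by $\theta_U$.*

*Then $|b|\le c(\epsilon_n^2+n^{-3/5})$, and $\psi_n-\psi_0=P_nIC+o_P(n^{-1/2})$. The alternative that holds may be unknown and may change with time.*

**Proof.** If $f$ is $\epsilon$-explained by $\theta_V$, then

$$\|f-E_Vf\|_t\le\epsilon+\sqrt3H\Delta,\tag{16}$$

and likewise for $U$.

(a) Put $a=\lambda^\dagger-\lambda^\circ=(\Pi_U-I)\lambda^\circ$. By (15) and (16), $\|a\|^2\le cn^{-3/5}$. Write $\omega=\omega^\circ z$, where $z(t)=\exp\int_0^ta\,du$. Fubini's theorem gives

$$D(\omega)-D(\omega^\circ)=\int\Gamma\,dz=\int\Gamma a\,dt+O\Big(\int a^2dt\Big).$$

With $\tilde\Gamma=E_R(\Gamma\mid\theta_U)$, we have at each time

$$P_0(\Gamma a)=-P_0\{(\tilde\Gamma-E_U\tilde\Gamma)(\lambda^\circ-E_U\lambda^\circ)\}-P_0\{\Gamma(1-\kappa_U)E_U\lambda^\circ\}=O(n^{-3/5}).$$

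By Theorem 1, $-b=P_0D^*(Q,G,\psi_0)+O(n^{-3/5})$. Apply Theorem 2(a).

(b) At a time when the first alternative holds, put $f=E_R(\omega s\mid\theta_V,e)$. On the risk set, $e-E_Ve$ is a function of $(\theta_V,e)$. Hence

$$P_0(\omega rs)=P_0\{(f-E_Vf)(e-E_Ve)\}+P_0\{\omega s(1-\kappa_V)E_Ve\}.$$

By (15) and (16), this is at most $c(\epsilon_n^2+n^{-3/5})$ in absolute value. The second alternative is symmetric. Integrate over time and apply Theorem 2(a). □

### 5.1 One accurate learner at each time

Take $\theta_V=Q$ and $\theta_U=\lambda/\Lambda$, so that no design condition is needed. If $\|e\|_t\le\epsilon_n$, then $e$ is $\epsilon_n$-explained, with $\chi=0$. Suppose also that $E_R(\omega s\mid Q,e)$ is within $O(\epsilon_n)$ of a uniformly Lipschitz function of $(Q,e)$. Setting that function's second argument to zero verifies the first alternative, up to constants. The hazard side is symmetric.

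This condition is a weighted, time-specific version of those in Bonvini et al. (2024) and L. van der Laan et al. (2024). Some condition beyond rates is unavoidable, even at one time point (Bonvini et al., 2024, Proposition 1).

### 5.2 Two inconsistent nuisance estimators

We give sufficient conditions for (b) that do not refer to the grid-dependent weights $\omega$. Omit $U$, put $\lambda=0$, and write $\theta=\theta_V$. For a fixed predictable index $\theta_0$, let $\omega^*$ solve

$$\dot\omega^*=E_R(\omega^*\lambda_0\mid\theta_0)=:R\chi_t(\theta_0),\qquad\omega^*(0)=1.$$

The series argument of Section 3 gives a bounded solution. Suppose that at every time:

1. $\chi_t$ is $H$-Lipschitz, and on the risk set $e$ is an $H$-Lipschitz function of $(\theta,\theta_0)$.
2. $\|R(\theta-\theta_0)\|_t\le\epsilon_n=o(n^{-1/4})$.
3. $E_R(\omega^*\lambda_0\mid\theta,\theta_0)=R\chi_t(\theta_0)$, so the learning error does not predict the weighted hazard given the true index.

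Put $\epsilon_n'=\epsilon_n+n^{-3/10}$. By condition 3, $\Pi_V(\omega^*s)=\Pi_V\{R\chi_t(\theta_0)\}$. By (15) and (16), this is within $c\epsilon_n'$ of $R\chi_t(\theta_0)$ in $\|\cdot\|_t$. Gronwall's inequality then gives $\|\omega-\omega^*\|_t\le c\epsilon_n'$.

It follows that $E_R(\omega s\mid\theta,e)$ is within $c\epsilon_n'$ of $R\chi_t(\theta)$. By conditions 1 and 2, $e$ is also within $c\epsilon_n'$ of a Lipschitz function of $\theta$. Thus Theorem 4(b) applies, with enlarged constants.

For example, suppose that $Q_0=Q^*+f_t(\vartheta_0)$, with $f_t$ uniformly Lipschitz and $\vartheta_0$ of dimension at most two. Take $\theta_0=(Q^*,\vartheta_0)$ and $\theta=(Q,\vartheta)$, where $\vartheta$ estimates $\vartheta_0$. Under conditions 1–3, inference is valid even though $Q$ converges to the wrong limit $Q^*$ and no initial hazard estimate is used.

## 6 Discussion

For right-censored data with a bounded hazard, the linear expansion and second order conditions in the collaborative asymptotic linearity theorem can be secured by the construction of the estimator. The condition that remains is that one number, the collaborative bias $b$, be $o(n^{-1/2})$.

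The theory does not choose summaries that make this bias small, and it does not cover selection on the estimation sample. Rare strata enter $b$ through $1-\kappa$, and such strata are a real obstacle even at one time point (Zeng et al., 2024). Our constants grow quickly with $\Lambda$, and we have not studied finite sample performance. Non-monotone coarsening and continuous summaries of higher dimension are not treated.
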